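# One Convex Set for the Failure of Limiting Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

Borwein and Zhu proved that the basic rules of limiting subdifferential calculus fail for convex data in each Banach space with an infinite dimensional separable quotient. We derive these failures from one set defined by distance inequalities, using no basis and no open mapping argument. With the help of classical theorems on Banach spaces, we then obtain such a set in every infinite dimensional real Banach space.

*Keywords:* Subdifferentials, normal cones, coderivatives, extremal principle, metric regularity, separable quotients

*Mathematics Subject Classification:* 49J52, 49J53, 46B20

## 1. Introduction

In finite dimensions, limiting normals and subgradients obey exact calculus rules under simple qualification conditions [10, 11]. The infinite dimensional versions carry extra Lipschitz or compactness hypotheses [12]. Borwein and Zhu [4] showed that these cannot be omitted, even for convex data. We collect their results in one statement. The rules it names are recalled in Sections 2–5.

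**Theorem 1.1 (Borwein and Zhu).** *Let $X$ be a real Banach space with an infinite dimensional separable quotient, for instance an infinite dimensional separable space. Each of the following fails on $X$, with closed convex sets, lower semicontinuous convex functions, or multifunctions with closed convex graphs as data:*

(a) *the sum, intersection, multiplier and chain rules for subdifferentials and normal cones;*

(b) *the sum and chain rules for coderivatives;*

(c) *the extremal principle;*

(d) *the coderivative criteria for open covering, metric regularity and the pseudo-Lipschitz property.*

*If $X$ is separable, the sets in the intersection rule and in (c), and the graphs in (d), can be taken norm compact.*

The principal construction in [4, Example 2.2] starts from a bounded Markushevich basis and forms two weak-star closed subspaces of $X^*$. An open mapping theorem shows that their sum is not closed. A second construction gives (d), and a lifting formula for subdifferentials handles quotients.

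That second construction is the closest precursor of ours. In [4, Examples 2.10, 4.3 and 5.2] the compact set $\operatorname{cl\,co}\{\pm2^{-n}e_n\}$ is paired with a segment in the direction $\sum e_n/n^2$; see also [12, Chapter 2]. We take from it the idea of pairing a segment with a set that has no nonzero normal at the origin. In the language of [3], the origin is a quasi-interior point that is not interior.

The simplification is to *choose the direction first and fit the set to it*. The set is then given by one formula, and its properties follow by inspection (Lemma 2.2). Since its normal cone is trivial, every qualification condition holds automatically. The formula applies directly in spaces with a separable quotient, so nothing has to be lifted. Beyond the existence of a norming functional, the only functional analysis needed is that a Banach space cannot have countably infinite dimension.

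Sections 2–5 prove Theorem 1.1. Section 6, which is not needed for that proof, removes the quotient hypothesis; this extension appears to be new. It also recovers two refinements from [4]: Hölder continuous examples and, in separable spaces, examples made of subspaces.

We now fix notation. All spaces are real. We write $B_X$ for the closed unit ball, and $\delta_S$ and $d_S$ for the indicator and distance functions of $S$, with $d_\emptyset=+\infty$. As in [4], $\partial f(x)$ consists of the weak-star sequential limits of Fréchet subderivatives $x_k^*$ of $f$ at points $x_k$ with $(x_k,f(x_k))\to(x,f(x))$. The singular subdifferential $\partial^\infty f(x)$ consists of the corresponding limits of $t_kx_k^*$ with $t_k\downarrow0$. The normal cone is $N(S,x):=\partial\delta_S(x)$, and the coderivative of a multifunction $F$ is
$$\partial^*F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N(\operatorname{graph}F,(x,y))\}.$$

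**Remark 1.2.** For a closed convex set $S\ni0$ and $v^*\in X^*$ we have the standard formulas
$$N(S,0)=\{x^*:\langle x^*,x\rangle\le0\ \text{ for all }x\in S\},$$
$$\partial(\delta_S-v^*)(0)=N(S,0)-v^*,\qquad \partial^\infty(\delta_S-v^*)(0)=N(S,0).$$
Indeed, Fréchet normals to a convex set are the normals of convex analysis, and their defining inequality passes to bounded weak-star limits. Sections 2–5 use only these formulas. They also hold for the constructions of Clarke and Ioffe, so the examples serve for those as well.

## 2. Subdifferential calculus

Here and in Sections 3–5, the finite dimensional theorems only specify what is to be refuted. Their sources are listed in [4].

**Theorem 2.1 (Sum and intersection rules).** *Let $\dim X<\infty$.*

(a) *If $f_1,f_2$ are lower semicontinuous, finite at $\bar x$, and $\partial^\infty f_1(\bar x)\cap(-\partial^\infty f_2(\bar x))=\{0\}$, then*
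$$\partial(f_1+f_2)(\bar x)\subset\partial f_1(\bar x)+\partial f_2(\bar x),\qquad \partial^\infty(f_1+f_2)(\bar x)\subset\partial^\infty f_1(\bar x)+\partial^\infty f_2(\bar x).$$

(b) *If $S_1,S_2$ are closed, contain $\bar x$, and $N(S_1,\bar x)\cap(-N(S_2,\bar x))=\{0\}$, then*
$$N(S_1\cap S_2,\bar x)\subset N(S_1,\bar x)+N(S_2,\bar x).$$

Call a sequence $\{0\}=K_1\subset K_2\subset\cdots$ of closed convex cones a *dense chain* if its union is dense in $X$ and different from $X$.

If $X$ is separable and infinite dimensional, let $K_n$ be the span of the first $n-1$ terms of a dense sequence. The union is not $X$, by Baire's theorem. If $X/Z$ is separable and infinite dimensional, take the preimages of such a chain in $X/Z$ and replace the first by $\{0\}$. Thus every space in Theorem 1.1 has a dense chain.

**Lemma 2.2.** *Let $(K_n)$ be a dense chain and let $v$ be a unit vector outside its union. Then*
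$$C:=\{x\in X:\ d_{K_n}(x)\le 2^{-n}d_{K_n}(v)\ \text{ for all }n\}$$
*is a bounded closed convex set containing $0$, with $N(C,0)=\{0\}$ and $tv\notin C$ for all $t>0$.*

**Proof.** Each $d_{K_n}$ is continuous and sublinear, and $d_{K_1}$ is the norm. So $C$ is bounded, closed and convex, and contains $0$.

If $x\in K_m$, then $tx\in C$ for small $t>0$: the inequalities with $n\ge m$ have left side zero, and the finitely many others have positive right side. Hence a normal to $C$ at $0$ is nonpositive on a dense set, and is zero.

Finally, for $t\geq 0$, $tv\in C$ means that $t\le2^{-n}$ for all $n$. $\square$

When the $K_n$ are finite dimensional, $C$ is compact, being closed, bounded and within $2^{-n}$ of $K_n$ for every $n$.

From now on $C$ and $v$ are as in the lemma, $L:=\{tv:0\le t\le1\}$, and $v^*$ is a norm one functional with $\langle v^*,v\rangle=1$. Then
$$C\cap L=\{0\},\qquad N(C,0)=\{0\},\qquad N(L,0)=\{x^*:\langle x^*,v\rangle\le0\}\ne X^*. \tag{2.1}$$

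**Example 2.3.** By (2.1), the sets $C$ and $L$ satisfy the hypothesis of Theorem 2.1(b), whereas
$$N(C\cap L,0)=X^*\not\subset N(C,0)+N(L,0).$$
Next put $f_1:=\delta_C-v^*$ and $f_2:=\delta_L-v^*$. Then $\partial^\infty f_1(0)=\{0\}$, so the hypothesis of Theorem 2.1(a) holds. For $i=1,2$,
$$\langle x^*,v\rangle\le-1\ \text{ on }\partial f_i(0),\qquad \langle x^*,v\rangle\le0\ \text{ on }\partial^\infty f_i(0). \tag{2.2}$$
But $f_1+f_2=\delta_{\{0\}}$, and both its subdifferentials at $0$ equal $X^*$. So both inclusions fail. In particular, $0$ minimizes $f_1+f_2$ although $0\notin\partial f_1(0)+\partial f_2(0)$.

**Remark 2.4.** Sets defined by bounds on the distances to a chain of subspaces are the classical approximation sets [8]. Such chains were linked to separable quotients by Saxon and Wilansky [16].

Fitting $C$ to $v$ avoids a real difficulty. In the compact example of [4] one must show that no nonzero multiple of $\sum e_n/n^2$ lies in the set, and linear independence does not suffice for this. For instance, let $e_1,e_3,e_4,\dots$ be orthonormal and let $e_2$ be the normalization of $\sum_{n\ge3}e_n/n^2$. Then the whole sum is a combination of $e_1$ and $e_2$.

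To refute the multiplier and chain rules it is enough to refute the following special cases.

**Theorem 2.5 (Multiplier and chain rules).** *Let $\dim X<\infty$, let $S\subset X$ be closed, and let $g_0,\dots,g_m$ be lower semicontinuous and finite at $\bar x$. Consider the conditions*

(A1) *some elements of $\partial^\infty g_0(\bar x),\dots,\partial^\infty g_m(\bar x),N(S,\bar x)$, one from each set and not all zero, have sum zero;*

(A2) $\displaystyle 0\in\sum_{\mu_i>0}\mu_i\,\partial g_i(\bar x)+\sum_{\mu_i=0}\partial^\infty g_i(\bar x)+N(S,\bar x).$

(a) *If $\bar x$ locally minimizes $g_0$ subject to $x\in S$ and $g_1,\dots,g_m\le0$, then (A1) holds, or (A2) holds for some $\mu_i\ge0$ with sum $1$.*

(b) *If $S=X$, $\varphi$ is lower semicontinuous and nondecreasing in each variable, and $\bar x$ minimizes $\varphi(g_0,\dots,g_m)$, then (A1) holds, or (A2) holds for some $\mu\in\partial\varphi(g_0(\bar x),\dots,g_m(\bar x))$.*

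**Example 2.6.** The origin solves each of these problems:

- minimize $f_2$ over $C$;
- minimize $f_2$ subject to $f_1\le0$;
- minimize $\varphi(f_2,f_1)$, where $\varphi(y_0,y_1):=y_0+y_1$.

In each case (A1) fails, because every set in it other than $\partial^\infty f_2(0)$ is $\{0\}$. By (2.2), every functional on the right of (A2) is at most $-\sum\mu_i<0$ at $v$, so (A2) fails too.

## 3. Coderivative calculus

Lower semicompactness of a multifunction $M$ around a point is understood in the usual way: along each convergent sequence near that point on which $M$ has nonempty values, some selection has a convergent subsequence. It is automatic if all values of $M$ lie in one singleton.

**Theorem 3.1.** *Let all spaces be finite dimensional, and let $F_1,F_2,F,G$ have closed graphs.*

(a) *Suppose $M(x,y):=\{(y_1,y_2)\in F_1(x)\times F_2(x):y_1+y_2=y\}$ is lower semicompact around $(\bar x,\bar y)$. Suppose also that*
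$$\partial^*F_1(\bar x,y_1)(0)\cap(-\partial^*F_2(\bar x,y_2)(0))=\{0\}\quad\text{for all }(y_1,y_2)\in M(\bar x,\bar y).$$
*Then each element of $\partial^*(F_1+F_2)(\bar x,\bar y)(y^*)$ lies in $\partial^*F_1(\bar x,y_1)(y^*)+\partial^*F_2(\bar x,y_2)(y^*)$ for one such pair.*

(b) *Put $(F\circ G)(x):=\bigcup_{y\in G(x)}F(x,y)$. Suppose $M(x,z):=\{y\in G(x):z\in F(x,y)\}$ is lower semicompact around $(\bar x,\bar z)$. Suppose also that, for all $y\in M(\bar x,\bar z)$, the relations*
$$(x^*,y^*)\in\partial^*F((\bar x,y),\bar z)(0),\qquad -x^*\in\partial^*G(\bar x,y)(y^*)$$
*force $x^*=0$ and $y^*=0$. Then each element of $\partial^*(F\circ G)(\bar x,\bar z)(z^*)$ has the form $x_1^*+x_2^*$, where, for one such $y$ and some $y^*$,*
$$x_1^*\in\partial^*G(\bar x,y)(y^*),\qquad (x_2^*,y^*)\in\partial^*F((\bar x,y),\bar z)(z^*).$$

**Example 3.2.** Let $F_1,F_2:X\to2^{\mathbb R}$ have graphs $C\times\{0\}$ and $L\times\{0\}$. Put $G:=F_1$ and $F(x,y):=F_2(x)$ for $y\in\mathbb R$. In both parts of the theorem, $M$ takes no value other than the origin. For all $y^*,z^*\in\mathbb R$,
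$$\partial^*F_1(0,0)(y^*)=\{0\},\qquad \partial^*F_2(0,0)(y^*)=N(L,0),$$
$$\partial^*F((0,0),0)(z^*)=N(L,0)\times\{0\}.$$
So both qualification conditions hold, and both rules would confine the resulting coderivative to $N(L,0)$. However, $F_1+F_2$ and $F\circ G$ have graph $\{(0,0)\}$, so their coderivatives equal $X^*$.

## 4. The extremal principle

A common point $\bar x$ of closed sets $S_1,S_2$ is *locally extremal* if $S_1\cap(S_2-a_k)$ misses a fixed neighborhood of $\bar x$ for some sequence $a_k\to0$.

**Theorem 4.1.** *If $\dim X<\infty$ and $\bar x$ is locally extremal for $S_1,S_2$, then $N(S_1,\bar x)\cap(-N(S_2,\bar x))\ne\{0\}$.*

**Example 4.2.** Take $S_1:=C$, $S_2:=\{0\}$ and $a_k:=-v/k$. The origin is extremal because $v/k\notin C$, yet $N(C,0)=\{0\}$.

## 5. Open covering, metric regularity and the pseudo-Lipschitz property

Let $\bar y\in F(\bar x)$. Each of the following properties asks for a constant $a>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$.

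- *Open covering:* $(F(x)\cap V)+arB_Y\subset F(x+rB_X)$ whenever $x+rB_X\subset U$.
- *Metric regularity:* $d_{F^{-1}(y)}(x)\le a\,d_{F(x)}(y)$ for $x\in U$ and $y\in V$ with $d_{F(x)}(y)$ small.
- *Pseudo-Lipschitz property of $F^{-1}$:* $F^{-1}(y)\cap U\subset F^{-1}(y')+a\|y-y'\|B_X$ for $y,y'\in V$.

**Theorem 5.1 ([10]).** *Let $F:X\to2^Y$ be locally bounded with closed graph, where $X$ and $Y$ are finite dimensional. Each property above is equivalent to the condition*
$$0\in\partial^*F(\bar x,\bar y)(y^*)\ \Longrightarrow\ y^*=0, \tag{5.1}$$
*which can also be written $\partial^*F^{-1}(\bar y,\bar x)(0)=\{0\}$.*

**Example 5.2.** Following the pattern of [4, Example 5.2], let $F(x):=C-x$ for $x\in L$, and $F(x):=\emptyset$ otherwise. The graph is bounded, closed and convex, and it is compact if $C$ is. It contains $\{0\}\times C$. Hence $0\in\partial^*F(0,0)(y^*)$ implies $-y^*\in N(C,0)=\{0\}$, and (5.1) holds.

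Each of the three properties at $(0,0)$ requires $F^{-1}(y)\neq\emptyset$ for all small $y$. But $F^{-1}(tv)=\emptyset$ for every $t>0$, because $tv\in C-sv$ with $s\ge0$ would give $(t+s)v\in C$. So all three fail.

The regularity inequality fails even with $y=0$ fixed. Indeed, $d_{F^{-1}(0)}(tv)=t$, while $d_{F(tv)}(0)=d_C(tv)=o(t)$ as $t\downarrow 0$. The last estimate holds because, for each $x$ in the dense set $\bigcup K_n$, we have $d_C(tv)\le t\|v-x\|$ for small $t$.

This completes the proof of Theorem 1.1.

## 6. Generalizations

### 6.1. Arbitrary Banach spaces

Examples built from subspaces need the quotient hypothesis. A proper dense sum of two closed subspaces is a proper dense operator range, and such a range exists only when $X$ has an infinite dimensional separable quotient [13, 16]. A recent preprint [14] constructs, under the continuum hypothesis, an infinite dimensional space with no such quotient; see also [1]. We do not use that result, but it explains why Lemma 2.2 was stated for cones.

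Besides the theorems of Eberlein–Šmulian and Krein–Šmulian, we need two published facts.

- Every bounded sequence in a Banach space with no copy of $\ell_1$ has a weakly Cauchy subsequence (Rosenthal [15]).
- An infinite dimensional Banach space $X$ has an infinite dimensional separable quotient if it is reflexive (see [13]), or if $X^*$ contains an unconditional basic sequence, such as the basis of $\ell_1$ (Hagler and Johnson [6]; see also [2]).

**Theorem 6.1.** *Every infinite dimensional real Banach space $X$ has a dense chain. Consequently, all of (a)–(d) in Theorem 1.1 fail on $X$ for convex data.*

**Proof.** By Section 2 and the second fact, we may assume that $X$ is not reflexive and that $X^*$ contains no copy of $\ell_1$. Then $B_{X^*}$ contains a sequence with no weakly convergent subsequence, and by the first fact we may take it weakly Cauchy. Subtracting its weak-star limit gives a weak-star null sequence $(g_k)$ that is not weakly null. After passing to a subsequence, there is $\Phi\in X^{**}$ with $\Phi(g_k)\ge1$ for all $k$. Put
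$$K_n:=\{x:\langle g_k,x\rangle\le0\text{ for all }k\ge n\},\qquad P_n:=\Big\{\sum_{k\ge n}a_kg_k:\ a\in\ell_1,\ a\ge0\Big\}.$$
For $x^*=\sum_{k\ge n}a_kg_k\in P_n$, applying $\Phi$ gives
$$\sum_{k\ge n}a_k\le\|\Phi\|\,\|x^*\|. \tag{6.1}$$
The map $a\mapsto\sum a_kg_k$ is the adjoint of the operator $x\mapsto(\langle g_k,x\rangle)_k$ from $X$ to $c_0$, so it is weak-star continuous. By (6.1), each $P_n\cap rB_{X^*}$ is therefore weak-star compact. By the Krein–Šmulian and bipolar theorems, $P_n$ is the polar cone of $K_n$.

If $x^*$ is nonpositive on $\bigcup K_n$, it thus lies in every $P_n$. Then (6.1) gives, for each $x$,
$$|\langle x^*,x\rangle|\le\|\Phi\|\,\|x^*\|\sup_{k\ge n}|\langle g_k,x\rangle|\longrightarrow0.$$
So $x^*=0$, and the convex cone $\bigcup K_n$ is dense.

If $x+rB_X\subset K_n$ with $r>0$, then $r/\|\Phi\|\le r\|g_k\|\le-\langle g_k,x\rangle$ for all $k\ge n$. This is impossible, since the right side tends to zero. So each $K_n$ has empty interior, and $\bigcup K_n\ne X$ by Baire's theorem. Replacing $K_1$ by $\{0\}$ gives a dense chain. Sections 2–5 used nothing else about $X$. $\square$

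### 6.2. Continuous examples

As in [4, Section 6.2], we replace indicators by powers of distance functions. Here the resulting sum has a true local minimum. We write $\partial_c$ and $\partial_c^\infty$ for Clarke's subdifferentials, defined through the polar of the Clarke tangent cone to the epigraph [5]. They contain $\partial$ and $\partial^\infty$.

**Proposition 6.2.** *Let $X$ be an infinite dimensional Banach space and let $0<\gamma<1$. The sum and multiplier rules fail on $X$ for locally $\gamma$-Hölder functions, both for the limiting and for the Clarke subdifferential.*

**Proof.** Take a dense chain and a unit vector $v$ outside its union. By repeating terms we may assume $d_{K_n}(v)\ge1/n$ for all $n$. Explicitly, replace $K_n$ by $K_k$ for the largest $k\le n$ with $d_{K_k}(v)\ge1/n$. Form $C$, $L$ and $v^*$ as before, and put
$$h_1:=d_C^\gamma,\qquad h_2:=d_L^\gamma-v^*.$$

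We first show that $0$ is a local minimizer of $h_1+h_2$. For small $x\ne0$ let $\rho:=d_C(x)+d_L(x)\in(0,2\|x\|]$, and let $tv$ be a nearest point to $x$ in $L$. The definition of $C$ gives
$$\rho\ge d_C(tv)\ge(t-2^{-n})\,d_{K_n}(v).$$
Hence $\|x\|\le t+\rho\le(n+1)\rho+2^{-n}$ for every $n$. Taking $n=\lceil\log_2(1/\rho)\rceil$, we obtain for small $x$
$$\langle v^*,x\rangle\le\|x\|\le(3+\log_2(1/\rho))\rho\le\rho^\gamma\le d_C^\gamma(x)+d_L^\gamma(x).$$
This proves the claim, so $0\in\partial(h_1+h_2)(0)$.

Now let $S$ be $C$ or $L$, and let $s\in S$. Convexity gives $d_S(x+\lambda(s-x))\le d_S(x)$ for $0\le\lambda\le1$. Since $s-x\to s$ as $x\to0$, the vector $(s,0)$ is Clarke tangent to $\operatorname{epi}d_S^\gamma$ at $(0,0)$. So both Clarke subdifferentials of $d_S^\gamma$ at $0$ lie in $N(S,0)$. Therefore
$$\partial_ch_1(0)\subset\{0\},\qquad\partial_c^\infty h_1(0)=\{0\},\qquad\partial_ch_2(0)\subset N(L,0)-v^*.$$
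The qualification condition holds, but $0\notin\partial_ch_1(0)+\partial_ch_2(0)$.

Finally, $0$ locally minimizes $h_2$ over $C$, and (A1) and (A2) fail as in Example 2.6. $\square$

### 6.3. Examples with subspaces

For completeness we also obtain the subspaces of [4, Example 2.2], which are quasi-complements in the sense of Murray and Mackey [9]. We keep the coordinate pattern of that example. The bounded Markushevich basis is replaced by Gram–Schmidt in a weaker inner product, a standard device (compare [7]). The open mapping argument is replaced by two explicit series.

**Proposition 6.3.** *Every infinite dimensional separable Banach space $X$ has closed subspaces $M_1,M_2$ such that:*

- *$M_1\cap M_2=\{0\}$ and $M_1^\perp\cap M_2^\perp=\{0\}$;*
- *$M_1+M_2$ is dense and proper;*
- *$M_1^\perp+M_2^\perp$ is weak-star dense and not norm closed.*

**Proof.** Choose $\phi_k\in B_{X^*}$ separating points, and set $(x|y):=\sum_k2^{-k}\phi_k(x)\phi_k(y)$. Gram–Schmidt, applied to an independent sequence with dense span, gives an orthonormal sequence $(e_n)$ with dense span. The functionals $e_n^*:=(\cdot\,|e_n)$ lie in $B_{X^*}$ and separate points. By Bessel's inequality they tend to zero pointwise. With $\varepsilon_n:=4^{-n}/\|e_{2n}\|$, put
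$$M_1:=\bigcap_n\ker e_{2n}^*,\qquad M_2:=\bigcap_n\ker(e_{2n}^*-\varepsilon_ne_{2n-1}^*).$$
All $e_n^*$ vanish on $M_1\cap M_2$. So this intersection is $\{0\}$, and $M_1^\perp+M_2^\perp$ is weak-star dense. Also $e_{2n-1}\in M_1$ and $e_{2n-1}+\varepsilon_ne_{2n}\in M_2$. So $M_1+M_2$ is dense, and $M_1^\perp\cap M_2^\perp=\{0\}$.

Suppose $w:=\sum\varepsilon_ne_{2n}$ equals $m_1+m_2$ with $m_i\in M_i$. Then $e_{2n}^*(m_2)=\varepsilon_n$, so $e_{2n-1}^*(m_2)=1$ for all $n$. This is impossible.

The functional $u^*:=\sum2^{-n}e_{2n-1}^*$ is a norm limit of elements of $M_1^\perp+M_2^\perp$. Suppose $u^*=a+b$ with $a\in M_1^\perp$ and $b\in M_2^\perp$. Then $b(e_{2n-1})=2^{-n}$, so $2^{-n}=|b(\varepsilon_ne_{2n})|\le4^{-n}\|b\|$ for all $n$. This is also impossible. $\square$

The functions $\delta_{M_1}$ and $\delta_{M_2}-u^*$ now violate the sum rule at $0$. The pair $M_1,M_2$ violates the intersection rule and, with $a_k=w/k$, the extremal principle.
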